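# Optimal curing policy for the exact SIS process: the price of the mean-field approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curing policies for epidemics on networks are usually designed by means of a mean-field approximation. Such a design is safe for the underlying Markov process, but it may cost more than necessary. We determine how much more. We consider the susceptible–infected–susceptible process on a connected undirected network with $N$ nodes, whose infection rates and cost coefficients lie in a fixed positive range. We compare the optimal mean-field cost with the least cost of a static allocation of curing rates whose mean extinction time is at most $T$. For $N^2\le T\le e^N$, the largest possible ratio between the two costs is of order $\log T/(\log\log T)^2$. The ratio is bounded on all networks of bounded average degree, and it tends to one whenever the average degree is much larger than $\log T$. No expansion, randomness or bound on the maximum degree is assumed. The worst case is attained by a community network.

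*Keywords:* heterogeneous SIS model, contact process, optimal curing, extinction time, community network.

*Mathematics Subject Classification:* 60K35, 92D30, 05C82.

## 1. Introduction

A planner who wants to remove a recurrent infection from a population has to divide limited curing resources among the nodes of a contact network. The standard model is the susceptible–infected–susceptible (SIS) process. Since this Markov process has $2^N$ states, the optimization is usually carried out on its first-order mean-field approximation, NIMFA [2].

Preciado et al. [3] treat the resulting problem by geometric programming. Ottaviano et al. [1] minimize a linear cost by semidefinite programming, and reduce the dimension of the program when the network has an equitable partition. Chen et al. [4] show that, for equal costs and infection rates, the mean-field optimum is proportional to the degree. Mai et al. [5] relate the weighted problem to matrix balancing.

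As observed in [1], a mean-field design is safe, because NIMFA overestimates the infection probabilities. Safety does not imply optimality. To show that a design is nearly optimal, one must prove that the exact process persists under *every* appreciably cheaper allocation. This includes allocations that abandon some regions and surround them with heavily cured barriers.

Borgs et al. [6] prove that curing in proportion to the degree is optimal up to a constant factor on expanders. Drakopoulos et al. [8] prove that a linear budget is necessary on bounded-degree graphs of linear cutwidth. Both results rely on large cuts, which are absent from lattices, trees and many community networks. On such networks, policies that observe the state of the epidemic can succeed with a sublinear budget [7]. To our knowledge, the cost of the best static policy has remained open.

### 1.1 Outline and main results

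We call *price* the ratio between the optimal mean-field cost and the optimal static cost for the exact process. Our main result is Theorem 3.2. For a deadline polynomial in $N$, it gives the following statements about connected networks.

- If the average degree is bounded, the price is bounded. In fact, every allocation whose total rate is a small multiple of $N$ leaves the epidemic alive for an exponentially long time.
- If the average degree is much larger than $\log N$, the price tends to one.
- The price is always $O(\log N/(\log\log N)^2)$, and this order is attained.

Section 2 describes the model and recalls the mean-field optimum. Section 3 states the exact problem and proves the upper bounds on the price. Section 4 treats community networks and gives the matching example. The main probabilistic estimate, Proposition 3.5, is proved in the Appendix.

## 2. The epidemic network model

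Let $G=(V,E)$ be a connected simple graph with $N$ nodes and average degree $\bar d=2|E|/N$. An infected node $i$ recovers at rate $\delta_i\ge0$ and infects a healthy neighbor $j$ at rate $\beta_{ij}=\beta_{ji}$. The curing vector $\Delta=(\delta_i)$ has cost $U(\Delta)=\sum_i c_i\delta_i$. We assume that, for a fixed $\kappa\ge1$,

$$1\le\beta_{ij}\le\kappa\quad(\{i,j\}\in E),\qquad 1\le c_i\le\kappa\quad(i\in V),$$

and we set $\beta_{ij}=0$ for non-adjacent pairs. The curing rates are unrestricted. The letter $C$ denotes positive constants that depend only on $\kappa$.

We write $S_t$ for the infected set, $\mathcal L$ for the generator, and $\tau$ for the extinction time from $S_0=V$.

We use the graphical representation [16]. Poisson *marks* on the nodes represent recoveries, and Poisson *arrows* on the ordered edges represent transmissions. Infection paths move forward in time, follow arrows and avoid marks. Deleting arrows or adding marks can only decrease $S_t$. An event is *increasing* if it is preserved by adding arrows and deleting marks. By the Harris inequality, increasing events are positively correlated, and so are decreasing events.

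*Mean-field policy.* Let $A=(\beta_{ij})$. The optimal cost in [1] is

$$U_{\rm MF}=\min\{U(\Delta):\ \lambda_1(A-\operatorname{diag}\Delta)\le0\}.$$

For $F\subseteq E$, put $\Sigma(F)=2\sum_{\{i,j\}\in F}\beta_{ij}\sqrt{c_ic_j}$, so that $2|F|\le\Sigma(F)\le2\kappa^2|F|$. The following facts are essentially known [4, 5, 6].

**Proposition 2.1.** *We have $U_{\rm MF}=\Sigma(E)$, and an optimal vector is*

$$\delta_i^*=\sum_j\beta_{ij}\sqrt{c_j/c_i}.\tag{1}$$

*For $\eta>0$, the rates $\delta_i^*+\eta$ give $\mathbb E\tau\le(1+\log(N\sqrt\kappa))/\eta$.*

*Proof.* Let $x_i=\sqrt{c_i}$. A feasible vector satisfies $0\le x^T(\operatorname{diag}\Delta-A)x=U(\Delta)-\Sigma(E)$. The vector (1) has cost $\Sigma(E)$. It is feasible by the Perron–Frobenius theorem, since $(A-\operatorname{diag}\Delta^*)x=0$.

With rates $\delta_i^*+\eta$, the function $f(S)=\sum_{i\in S}x_i$ satisfies $\mathcal Lf\le-\eta f$. Hence $\mathbb P(\tau>t)\le\min(1,N\sqrt\kappa\,e^{-\eta t})$, and we integrate over $t$. ∎

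## 3. Optimal curing policies for arbitrary weighted networks

**Problem 3.1 (Extinction Time Formulation).** Given a deadline $T$, find

$$U_T=\inf\{U(\Delta):\ \Delta\ge0,\ \mathbb E\tau\le T\}.$$

The price is $\Pi=U_{\rm MF}/U_T$. Throughout, $N^2\le T\le e^N$ and $L=\log T$. Proposition 2.1 gives $U_T\le U_{\rm MF}+C(\log N)/N$, so $\Pi\ge1-o(1)$.

**Theorem 3.2 (Price of the mean-field policy).** *Let $N$ be sufficiently large. Every connected network satisfies:*

*(i) $\Pi\le C\bar d$;*

*(ii) $\Pi\le1+C(L/\bar d)^{1/4}$, provided that $\bar d\ge CL$;*

*(iii) $\Pi\le CL/\log^2L$.*

*Moreover:*

*(iv) for each such $N$ and $T$, some connected network with unit infection rates and unit cost coefficients has $\Pi\ge L/(C\log^2L)$.*

*Existing results.* For equal curing rates, and an infection rate above the one-dimensional critical value, Mountford et al. [9] prove exponential survival on connected graphs of bounded degree. Schapira and Valesin [10] obtain the lower bound $\exp(N/\log^{1+\varepsilon}N)$ on all large connected graphs. Liggett [11] gives survival criteria for random rates on a line. In Problem 3.1 the graph is arbitrary, and the rates are chosen with full knowledge of it.

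We shall often use the fact that $\mathbb E\tau\le T$ implies $\mathbb P(\tau\le2T)\ge1/2$.

### 3.1 Nodes of large degree

Let $E_D$ be the set of edges with at least one endpoint of degree at least $D$. We show that these edges must be paid for at almost their full mean-field cost.

**Theorem 3.3.** *Let $0<\varepsilon<1$ and $E_D\ne\emptyset$. If $U(\Delta)\le(1-\varepsilon)\Sigma(E_D)$, then*

$$\mathbb P(\tau\le t)\le(1+\kappa^2N^2t)\exp\Big(-\frac{\varepsilon^3D}{512\kappa^3}\Big).$$

*Consequently, $U_T\ge(1-\varepsilon)\Sigma(E_D)$ for $D=C\varepsilon^{-3}L$.*

The proof is a drift argument in the spirit of [17], with node weights in place of an expansion hypothesis. The weights must be bounded away from zero. We obtain them from a discrete version of the Alt–Caffarelli functional [18].

*Proof.* Delete the edges outside $E_D$, and then the isolated nodes. Let $d_i$ be the remaining degrees. Every edge still has an endpoint with $d_i\ge D$. Put

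$$\alpha=\varepsilon/4,\qquad \Sigma=\Sigma(E_D),\qquad \delta_i'=(1+\alpha)\delta_i+\alpha d_i/\kappa .$$

Then $\sum_ic_i\delta_i'\le(1-2\alpha)\Sigma$. The function

$$\mathcal E(p)=\sum_{i:\,p_i>0}\delta_i'(p_i^2+\alpha)-\sum_{i,j}\beta_{ij}p_ip_j,\qquad 0\le p_i\le\sqrt{c_i},$$

is lower semicontinuous, so it has a minimizer $p$. Its value at $(\sqrt{c_i})$ is at most $(1+\alpha)(1-2\alpha)\Sigma-\Sigma<0$. Hence $V_0=\{i:p_i>0\}$ is nonempty.

Let $i\in V_0$. Varying $p_i$ gives $\sum_j\beta_{ij}p_j\ge\delta_i'p_i$, with equality if $p_i<\sqrt{c_i}$. In that case, replacing $p_i$ by $0$ changes $\mathcal E$ by $\delta_i'(p_i^2-\alpha)$, which must be nonnegative. Thus, in all cases,

$$\sqrt\alpha\le p_i\le\sqrt\kappa,\qquad \sum_j\beta_{ij}p_j\ge\delta_i'p_i\qquad(i\in V_0).\tag{2}$$

Restrict the epidemic to $V_0$. Let $\theta=\alpha/(4\sqrt\kappa)$ and $g(S)=\exp(-\theta\sum_{i\in S}p_i)$. Write $d(S)=\sum_{i\in S}d_i$. A set $S$ contains at most $d(S)/D$ nodes of degree at least $D$, so it spans at most $|S|d(S)/D$ edges. Using (2), together with $e^x-1\le x(1+x)$ and $1-e^{-x}\ge x/(1+x)$ for $0\le x\le\alpha/4$, we obtain

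$$\begin{aligned}\frac{\mathcal Lg(S)}{g(S)}&\le\frac{\theta}{1+\alpha/4}\Big[(1+\alpha)\sum_{i\in S}\delta_ip_i-\sum_{i\in S,\,j\notin S}\beta_{ij}p_j\Big]\\&\le\frac{\theta\,d(S)}{1+\alpha/4}\Big[\frac{2\kappa^{3/2}|S|}{D}-\frac{\alpha^{3/2}}{\kappa}\Big].\end{aligned}$$

This is negative for $0<|S|<a:=\alpha^{3/2}D/(2\kappa^{5/2})$. Since $\mathcal Lg(V_0)\ge0$, we have $|V_0|\ge a$.

If $|S|\ge a$, then $g(S)\le\gamma:=\exp(-\alpha^3D/(8\kappa^3))$ and $\mathcal Lg(S)\le\gamma\sum_i\delta_i\le\gamma\kappa^2N^2$. Since $g(\emptyset)=1$, Dynkin's formula gives

$$\mathbb P(\tau\le t)\le\mathbb Eg(S_t)\le\gamma(1+\kappa^2N^2t).$$

The last assertion follows by taking $t=2T$. ∎

*Proof of Theorem 3.2(ii).* Take $\varepsilon=(L/\bar d)^{1/4}$, so that $D=C\varepsilon\bar d$. Then $\Sigma(E\setminus E_D)\le\kappa^2ND\le C\varepsilon\Sigma(E)$. Hence $U_T\ge(1-C\varepsilon)U_{\rm MF}$. ∎

### 3.2 Sparse networks

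A cheap policy on a sparse network leaves many small regions in which the infection lingers. We show that their lifetimes essentially multiply, wherever the policy places its barriers. In the following definition all times and widths are integers, and widths are at least $2$.

**Definition 3.4.** A *track* $X=(X_t)_{t\in\mathbb Z}$ is a sequence of random families of nonempty node sets. We write $X_s\to Y_t$ if $X_s$ is nonempty and, for every $S\in X_s$, the epidemic started from $S$ at time $s$ contains a member of $Y_t$ at time $t$. This relation is transitive. A node $v$ is identified with the constant track $\{\{v\}\}$.

A *link* from $X$ to $Y$, of *width* $w$ and *strength* $p$, consists of a lag $j\in\{0,\dots,w\}$ and increasing events $\mathsf E_t$, $t\in\mathbb Z$. Each $\mathsf E_t$ depends only on the time interval $[t-w,t+w]$, has probability at least $p$, and implies $X_t\to Y_{t+j}$. The link may be assigned any *length* $z\ge\log(w/p)$. A *two-way link* is a pair of links in opposite directions with a common length.

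A *reservoir* of *width* $w$ and *mass* $M$ is a track $X$ with increasing events $\mathsf G_t$, $t\in\mathbb Z$. Each $\mathsf G_t$ depends only on $[t-w,t+w]$ and has probability at least $1-e^{-M}$. We call $X$ *intact* on $[s,t]$ if $\mathsf G_s,\dots,\mathsf G_t$ all occur. We require that $X_s\to X_t$ whenever $X$ is intact on $[s,t]$ and $t-s\ge w$.

A two-way link of length $z$ *fits* this reservoir if both its widths are at least $w$, and $M\ge\lambda_0$ and $z\ge\max(\lambda_0,10\log M)$. Here $\lambda_0$ is a large absolute constant, fixed in the Appendix.

Informally, a reservoir holds the infection for a time $e^M$, and a link transmits it about once in a time $e^z$.

The *auxiliary epidemic* has infection rate $1$ on every edge and curing rates $512\delta_i$.

**Proposition 3.5 (Gluing).** *Let $R\subseteq V$, and let $H_v\ni v$, for $v\in R$, be pairwise disjoint node sets. Suppose that the auxiliary epidemic restricted to $H_v$ has a reservoir of mass $M_v$, joined to $v$ by a fitting two-way link of length $z_v$. Put*

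$$\Phi=\sum_{v\in R}\Big(\frac{M_v}2-200z_v\Big)-C_0\Big(N+\sum_i\delta_i\Big),$$

*where $C_0$ is a suitable absolute constant. If $\Phi>0$, then the original epidemic satisfies $\mathbb E\tau\ge e^\Phi$.*

Outside the sets $H_v$, the proposition uses only the connectedness of $G$ and the total curing rate.

**Theorem 3.6.** *There is an absolute constant $\varepsilon_0>0$ such that, on every connected network, $\sum_i\delta_i\le\varepsilon N$ with $0<\varepsilon\le\varepsilon_0$ implies $\mathbb E\tau\ge\varepsilon^{-N/5}$.*

*Proof.* The set $R=\{v:\delta_v\le2\varepsilon\}$ has at least $N/2$ elements. For $v\in R$, take $H_v=\{v\}$, and let $\mathsf G_t$ be the absence of auxiliary marks at $v$ in $[t,t+1]$. Then $v$ is a reservoir of width $2$ and mass $M=\log(1/(1024\varepsilon))$. The sure event, with lag $0$ and width $2$, gives a fitting two-way link of length $\max(\lambda_0,10\log M)$. For small $\varepsilon$ we obtain $\Phi\ge(N/5)\log(1/\varepsilon)$. ∎

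*Proof of Theorem 3.2(i).* We may assume that $\varepsilon_0<e^{-5}$. Since $T\le e^N$, Theorem 3.6 gives $U_T\ge\varepsilon_0N$. On the other hand, $U_{\rm MF}\le\kappa^2\bar dN$. ∎

### 3.3 The general bound

*Proof of Theorem 3.2(iii).* Let $\Delta$ satisfy $\mathbb E\tau\le T$, and put $B=U(\Delta)$. It suffices to show that $|E|\le CBL/\log^2L$. By Theorem 3.6, $L\le N\le CB$.

*Step 1: decomposition.* By Theorem 3.3 with $\varepsilon=1/2$, we have $|E_D|\le B$ for $D=CL$. At most $BL^{-1/4}$ nodes have $\delta_i>L^{1/4}$. These nodes therefore meet at most $B+CBL^{3/4}$ edges. Remove them.

We partition the other nodes by the usual removal of sparse cuts. Start with a single part. If a part $H$ contains a nonempty set $S$ with $|S|\le\min(|H|/2,L)$ that has fewer than $\sqrt L\,|S|$ edges to $H\setminus S$, replace $H$ by $S$ and $H\setminus S$. Repeat as long as possible. Each node belongs to the set $S$ at most $1+\log_2L$ times. Hence at most $CN\sqrt L\log L$ edges join different parts.

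Consider a final part $H$ of size $h\ge2$. Taking $S$ to be a single node shows that $h>\sqrt L$. Put $a=\lfloor\min(0.9h,L)\rfloor$. Every $S\subseteq H$ with $|S|\le a$ has at least $\sqrt L\,|S|/9$ edges to $H\setminus S$. For $|S|>h/2$, this follows by considering the complement.

*Step 2: the parts are small.* Run the auxiliary epidemic on $H$. Let $\theta=L^{-1/5}$ and $g(S)=\theta^{\min(|S|,a)}$. For $0<|S|<a$,

$$\mathcal Lg(S)\le|S|\,g(S)\big[512L^{9/20}-(1-\theta)\sqrt L/9\big]\le-L^{1/3}g(S).$$

For $|S|=a$ we have $\mathcal Lg(S)\le512L^{1/4}a\theta^{a-1}$, and for $|S|>a$ we have $\mathcal Lg(S)=0$. Thus $\mathcal Lg\le-L^{1/3}g+L^2\theta^a$ on nonempty sets. Applying Dynkin's formula to $g$ and to $g\mathbf 1_{S\ne\emptyset}$ gives

$$\begin{aligned}\mathbb P(S_t=\emptyset)&\le g(S_0)+tL^2\theta^a,\\ \mathbb E[g(S_t);S_t\ne\emptyset]&\le e^{-L^{1/3}t}+L^2\theta^a.\end{aligned}\tag{3}$$

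The original epidemic dominates this one. If $a\ge10L/\log L$, then $\theta^a\le T^{-2}$, and (3) gives $\mathbb P(\tau\le2T)<1/2$, a contradiction. Hence $a=\lfloor0.9h\rfloor$ and $h\le12L/\log L$.

*Step 3: the parts are reservoirs.* Call $S\subseteq H$ a *majority* if $|S|>h/2$. For $L\le t\le3L$, (3) and Markov's inequality give

$$\mathbb P(|S_t|\le h/2)\le g(S_0)+3L^3\theta^a+2L^2\theta^{a-h/2}\le g(S_0)+L^{-h/15}.\tag{4}$$

Let $X_t$ be the family of all majorities, and let $w=\lceil L\rceil$. Let $\mathsf G_t$ be the event that every majority at time $t$ yields a majority at each of the times $t+w,\dots,t+2w$. A majority has $g(S)\le L^{-h/10}$. By (4), $\mathsf G_t$ therefore fails with probability at most

$$2^{h+1}(w+1)L^{-h/15}\le L^{-h/20}.$$

Every integer not smaller than $w$ is a sum of integers in $[w,2w]$. Hence $X$ is a reservoir of width $2w$ and mass $(h/20)\log L\le L$.

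Fix $v\in H$. By (4), $v$ infects a majority after time $w$ with probability at least $1/2$. By time reversal, with the same probability the nodes that infect $v$ after time $w$ form a majority. Any two majorities intersect. Thus $v$ and $X$ are joined in both directions by links of width $2w$ and strength $1/2$. With length $10\log L$, this two-way link fits $X$.

*Step 4: gluing.* Let $n$ be the total size of the parts with $h\ge2$. In Proposition 3.5 we have $\Phi\ge(n/50)\log L-C_0(N+B)$, because each such part has $h>\sqrt L$. Since $\Phi\le L$, it follows that $n\le CB/\log L$. By Step 2, the parts contain at most $6nL/\log L$ edges. Altogether,

$$|E|\le CBL^{3/4}+CN\sqrt L\log L+\frac{CBL}{\log^2L}\le\frac{CBL}{\log^2L}.\qquad∎$$

### 3.4 Directed networks

Theorem 3.2 does not extend to strongly connected digraphs. On the directed cycle with unit rates and costs, the mean-field constraint is $\prod_i\delta_i\ge1$, so the mean-field cost is $N$.

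Give rate $2$ to $k=\lceil3\log_2N\rceil$ consecutive nodes, and rate $1/N$ to the others. This costs $O(\log N)$. Cut the arc leaving the last fast node. The resulting path is cleared, from its first node onwards, in mean time at most $N^2$.

An epidemic on this path, started at its first node, attempts on average at most $N^22^{-k}\le1/N$ transmissions across the cut. Started from all nodes, it attempts on average at most $2$. Summing over successive crossings gives $\mathbb E\tau\le5N^2$. For $T=N^3$, the price is therefore at least of order $N/\log N$.

## 4. Community networks

### 4.1 Equitable partitions

A partition of $V$ into communities is *equitable* if the total infection rate between a node and a given community depends only on the community of the node. Suppose also that the cost coefficients are constant on communities. Then so is the policy (1), which therefore solves the reduced problem of [1]. Our results compare it, in the exact process, with all policies that treat nodes individually.

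**Corollary 4.1.** *Consider a sequence of such networks with $N\to\infty$. After an increase of all rates by $C(\log N)/N^2$, the community-level policy (1) meets the deadline $T$. Its cost is $O(U_T)$ if the average degree is bounded. Its cost is $(1+o(1))U_T$ if $|E\setminus E_D|=o(|E|)$ for some $D$ with $D/\log T\to\infty$.*

*Proof.* Combine Proposition 2.1 with Theorem 3.2(i) and Theorem 3.3, respectively. ∎

For example, the cost $2\beta k_0k_1\sqrt{c_0c_1}$ found in [1] for the complete bipartite graph $K_{k_0,k_1}$ is asymptotically the exact optimum whenever $\log T=o(N)$. This includes stars. The last assertion of the corollary also covers interconnected stars in which each center has $k\gg\log T$ leaves.

### 4.2 A ring of communities

A complete community of size $s$ holds the infection for a time $e^{\Theta(s\log s)}$; see Komjáthy et al. [15] for the effect of this on random networks. A corridor of order $s\log s$ nodes is enough to isolate such a community, whereas the mean-field policy spends about $s^2$ on it. Isolation of this kind also underlies the extinction results of Ménard and Singh [13].

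*Proof of Theorem 3.2(iv).* Let

$$s=\lfloor L/(100\log L)\rfloor,\qquad \ell=\lceil2s\log s\rceil,\qquad k=\lfloor N/(s+\ell)\rfloor\ge3.$$

Take $k$ cliques of size $s$, each with a distinguished node called its *gate*. Join the gates in a ring by *corridors*, that is, paths of between $\ell$ and $3\ell$ additional nodes, so that there are $N$ nodes in all. Then $U_{\rm MF}\ge ks(s-1)\ge NL/(C\log^2L)$. We show that the uniform policy $\delta_i=6$ meets the deadline.

Let $H$ consist of one clique and its two corridors. Inside a corridor alone, the expected number of infected nodes decays at rate at least $4$. Put $J=[\ell,\ell+1/s]$, and consider three decreasing events.

(a) During $J$, each clique node has a mark and no arrow has an endpoint in the clique. This has probability at least $(es)^{-s}$.

(b) No infection path leaves the gate before $J$, stays in a corridor, and returns after $J$. The expected number of corridor nodes reached in this way at time $\ell$ is at most $1/2$. Each of them leads back to the gate with probability at most $1/4$. So (b) has probability at least $7/8$.

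(c) No infection path inside a corridor spans $[0,\ell]$ or $[\ell+1,2\ell+1]$. This fails with probability at most $12\ell e^{-4\ell}$.

If all three events occur, no infection path in $H$ spans $[0,2\ell+1]$. By the Harris inequality and independent repetition, the epidemic restricted to $H$ has mean lifetime at most

$$2(2\ell+1)(es)^s\le\Lambda:=s^{2s}.$$

An *exit* is an arrow from an infected node of this restricted epidemic to a neighboring gate. From any initial state there are on average at most $2\Lambda$ exits.

Now start from the gate of $H$. It sends on average at most $2\Lambda$ transmissions into the corridors. By counting walks, each of these produces, through the corridor, on average at most $\sum_{j\ge\ell-1}2^j6^{-j-1}\le3^{-\ell}$ exits. The expected number of exits is then at most $2\Lambda3^{-\ell}\le1/2$.

The lifetime of the unrestricted epidemic is at most its lifetime in $H$ plus the lifetimes of the epidemics started at the exits. Let $F<\infty$ be the largest mean lifetime from a single gate. The strong Markov property gives $F\le\Lambda+F/2$. The mean lifetime from any single node is therefore at most $\Lambda+2\Lambda F\le5\Lambda^2$. Summing over the nodes,

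$$\mathbb E\tau\le5N\Lambda^2\le5e^{L/2+L/25}\le T.$$

Thus $U_T\le6N$. ∎

When $s+\ell$ divides $N$, the distance to the nearest gate, together with clique membership, defines an equitable partition of this network.

## 5. Conclusions

We have determined, up to a constant factor, the worst-case loss caused by designing a static curing policy with the mean-field approximation. On sparse networks the loss is at most a constant factor, and on networks of large average degree it vanishes asymptotically. The largest loss occurs when dense communities are separated by long corridors.

The constants in our bounds have not been optimized. We have also not determined the price of each individual network of intermediate degree. In particular, our results do not decide whether it is bounded on all regular graphs with $1\ll\bar d\ll\log T$.

## 6. Appendix: proof of Proposition 3.5

We arrange the reservoirs along a tour of a spanning tree and contract the tour to a single reservoir. The two contraction steps are rigorous inequalities modeled on the strong-disorder decimation rules of Hooyberghs et al. [12]. Related rigorous schemes appear in [13, 14], and the multiplication of the lifetimes of disjoint regions is used in [10].

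Every numerical inequality below that requires a mass or a length to be large holds once $\lambda_0$ is large enough. In this section, $C$ denotes absolute constants.

### 6.1 Independent sources

A tour visits nodes repeatedly, so we first make the different visits independent. Lower all infection rates to $1$, and then speed up time by a factor $4$. Both changes shorten the epidemic. The infection rates are now $4$, and the curing rates are $4\delta_v$.

Fix a rooted spanning tree, and let $k_v$ be the number of children of $v$. At node $v$, divide each unit interval $[t,t+1]$ into

$$m_v=\lceil1024\delta_v\rceil+2k_v+2$$

equal *ticks*. Note that $\sum_vm_v\le C(N+\sum_v\delta_v)$. We use the following independent *sources*:

- for each ordered edge, four arrow processes of rate $1$, numbered $0,\dots,3$;
- for each node $v$, a process of marks of rate $512\delta_v$;
- for each node, tick position and number in $\{1,\dots,6\}$, a sequence of fair coins indexed by $t$.

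A coin showing heads is a *key*. Erase every mark whose tick has at least one key.

Compare the remaining marks in a tick with a Poisson process of rate $4\delta_v$. At a configuration of $j\ge1$ points, their relative density is

$$2^{-6}\,128^je^{-508\delta_v/m_v}\ge2e^{-1/2}>1.$$

We can therefore couple the two so that they agree whenever the Poisson configuration is nonempty. Hence it suffices to bound the lifetime of the epidemic built from all the arrows and the remaining marks.

From now on, increasing events are also increasing in the keys, and the Harris inequality still applies. The auxiliary epidemic is built from the arrows numbered $0$ and the marks before erasure. Its infection paths remain valid, and so do the given reservoirs and links.

A node $u$ is *shielded* on $[t,t+1]$ by key number $i$ if all its ticks in that interval have that key. This event has probability $2^{-m_u}$.

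### 6.2 Operations on links

**Lemma 6.1.** *(i) Links from $X$ to $Y$ and from $Y$ to $Z$ compose to a link from $X$ to $Z$. Widths add, strengths multiply, and the sum of the lengths is a valid length.*

*(ii) Let a link of width $w$ and length $z$ join two reservoirs of widths at most $w$ and masses at least $M$. For an integer $W$ with $w\le W\le e^M/24$, there is a link between them, in the same direction, of width $6W$ and strength $\frac18\min(1,We^{-z})$. It uses only the sources of the link and of the two reservoirs.*

*Proof.* (i) Use $\mathsf E_t\cap\mathsf E'_{t+j}$, where $j$ is the first lag. Apply the Harris inequality and $w+w'\le ww'$.

(ii) Require that both reservoirs be intact on $[t,t+5W]$, which has probability at least $1/2$. Require also one of the independent events $\mathsf E_{t+3iw}$, $1\le i\le W/w$, which has probability at least $\frac14\min(1,We^{-z})$. Together these give a link with lag $5W$, and the Harris inequality gives its strength. ∎

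### 6.3 Contraction of a loop

A *loop at $v$* is a sequence $v,X^1,\dots,X^k,v$, where the $X^i$ are reservoirs of masses $M_i$. Consecutive terms are joined by two-way links of lengths $z_0,\dots,z_k$, which fit the reservoirs at their ends.

The reservoirs and the two-way links of a loop own pairwise disjoint sets of sources. The events of a reservoir use only its own sources. The events of a link use only its own sources and those of the reservoirs at its ends.

The *value* of the loop is $\Psi=\sum_iM_i-100\sum_iz_i$. We also allow an empty loop, of value $0$.

**Lemma 6.2.** *From the sources of a nonempty loop at $v$, one can build a reservoir of mass $M\le\sum_iM_i$ and a fitting two-way link to $v$ of length $z$, such that $M-12z\ge\Psi$.*

*Proof.* Drop the last link and consider

$$\Psi'=\sum_{i=1}^kM_i-12z_0-100\sum_{i=1}^{k-1}z_i\ \ge\ \Psi.$$

For $k\ge2$, we reduce $k$ by one without decreasing $\Psi'$ or increasing the total mass. Put $\lambda=\min_{1\le i<k}z_i$ and $\mu=\min_iM_i$.

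*Case 1: $\mu\le2\lambda$.* We remove a reservoir $X^i$ of mass $\mu$.

If $i=k$, drop it together with its link. Then $\Psi'$ changes by at least $100\lambda-\mu>0$.

If $i=1$, compose the first two links. Then $\Psi'$ changes by at least $88\lambda-\mu>0$.

Otherwise, put $W=\lfloor e^{\mu/2}\rfloor\le e^\lambda$. Apply Lemma 6.1(ii) to those links at $X^i$ whose width is at most $W$. A link of original length $z$ now has some width $w\ge W$ and strength at least $we^{-z}/48$. Composing through $X^i$ gives, in either direction,

$$\log\frac{\text{width}}{\text{strength}}\le z_{i-1}+z_i+\log\frac{2\cdot48^2}W\le z_{i-1}+z_i-\frac\mu3 .$$

Take the right-hand side as the new length. It is at least $\max(z_{i-1},z_i)$, so the new link fits its ends. The change in $\Psi'$ is $100\mu/3-\mu>0$.

In both compositions, the new link takes over the sources of $X^i$ and of the two old links.

*Case 2: $\mu>2\lambda$.* We merge two reservoirs $X$ and $Y$ joined by a two-way link of length $\lambda$. Their masses $M_X$ and $M_Y$ are at most $e^{\lambda/10}$. Their widths, and those of the link, are at most $e^\lambda$. Put $W=\lceil e^{5\lambda/4}\rceil$.

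Let $\mathsf F_t$ be the event that each direction of the link, of width $w$ say, occurs at some time $t+3iw$ with $1\le i\le W/(3w)-1$. There are at least $W/(4w)$ independent trials, so

$$\mathbb P(\mathsf F_t^c)\le2\exp(-e^{\lambda/4}/4)\le e^{-M_X-M_Y}.$$

We have the following property.

$(*)$ If $j\ge W$, the event $\mathsf F_t$ occurs, and both reservoirs are intact on $[t,t+j]$, then each of $X_t,Y_t$ leads, in the sense of $\to$, to each of $X_{t+j},Y_{t+j}$.

Define $Z_t=X_t$ if $X$ is intact on $[t-2W,t+2W]$, and $Z_t=Y_t$ otherwise. Let $\mathsf G_t$ be the event that $\mathsf F_t$ occurs and at least one of $X,Y$ is intact on $[t-2W,t+4W]$.

We claim that $\mathsf G_t$ implies $Z_t\to Z_{t+j}$ for $W\le j\le2W$. This is clear if $X$ is intact on the long interval. Otherwise $Y$ is intact there, and the claim is clear if $Y$ is selected at both times. If $X$ is selected at either time, then $X$ is intact on $[t,t+j]$, and $(*)$ applies.

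Since $X$ and $Y$ use disjoint sources,

$$\mathbb P(\mathsf G_t^c)\le\big(1+(6W+1)^2\big)e^{-M_X-M_Y}.$$

Hence $Z$ is a reservoir of width $5W$ and mass $M_X+M_Y-3\lambda$. It takes over the sources of $X$, $Y$ and their link. Moreover, $(*)$ with $j=W$ gives links in both directions between $Z$ and each of $X,Y$, of width $5W$ and strength $1/2$.

Consider a link of length $z\ge\lambda$ between $X$ or $Y$ and another reservoir. Apply Lemma 6.1(ii) if its width is at most $W$, and then compose with the link just constructed. For the result,

$$\log\frac{\text{width}}{\text{strength}}\le\max(z,\log W)+\log176\le z+\frac\lambda3.$$

We assign it length $z+\lambda/3$. If the link to $v$ is affected, compose it directly and assign it length $z_0+2\lambda$. All the new links fit, because the mass of $Z$ is at most $2e^{\lambda/10}$. The change in $\Psi'$ is at least

$$100\lambda-3\lambda-200\lambda/3-24\lambda>0.$$

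When $k=1$ is reached, the lemma follows. ∎

### 6.4 Hubs

Passing through $v$ from one prescribed child to another requires a link of length of order $\log m_v$. This is too much when $v$ has many children that carry little mass. The next lemma merges such children collectively.

**Lemma 6.3.** *Let $u_1,\dots,u_k$ be children of $v$. Suppose that each $u_a$ is joined to a reservoir $X^a$ of mass $M_a$ by a fitting two-way link of length $z_a$. Suppose that*

$$z_a+m_{u_a}\le\ell,\qquad 12\ell\le M_a\le k^{1/5},\qquad k\ge m_ve^{-\ell}.$$

*Reserve key $5$ of each $u_a$, the arrows numbered $3$ between $u_a$ and $v$, and key $6$ of $v$ in $k$ consecutive tick positions. Suppose that the sources used for different indices $a$ are disjoint from each other and from the reserved ones.*

*Then all these sources together support a loop at $u_1$ of total mass at most $\sum_aM_a$ and value at least $\sum_a(M_a-12\ell)$.*

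*Proof.* Put $m=m_v$, $w=\lceil e^\ell\rceil$, $W=\lceil e^{9\ell}\rceil$ and $b=\lceil ke^{-\ell}\rceil$. All given widths are at most $w$, and $M_a\le e^{\ell/10}$. Since $\ell\ge\lambda_0$ and $k\ge\lambda_0^5$, we have

$$4b\le k,\qquad b/m\ge e^{-2\ell},\qquad 3b\max_aM_a\le k.$$

*Transfers.* Say that $a$ *sends* at time $s$ if the event of its link arriving at $u_a$ at time $s$ occurs, and $u_a$ is shielded on $[s,s+1]$. Say that $a$ *receives* at time $s$ if $u_a$ is shielded on $[s,s+1]$, and the event of its link leaving $u_a$ at time $s+1$ occurs. Each event has probability at least $e^{-\ell}$ and depends only on $[s-2w,s+2w]$. Different indices are independent.

A *transfer* from $a$ to $a'$ occurs at time $s$ if $a$ sends, $a'$ receives, and one of the $k$ reserved ticks in $[s,s+1]$ has its key, an arrow $u_a\to v$ in its first half, and an arrow $v\to u_{a'}$ in its second half.

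Let $I$ and $J$ be disjoint sets of $b$ indices. Let $\xi$ count the senders in $I$, and let $\zeta$ count the receivers in $J$. Given the senders and the receivers, each tick independently produces a transfer from $I$ to $J$ with probability at least $\xi\zeta/(32m^2)$.

For $0\le x\le1$ we have $\mathbb Ee^{-x\xi}\le\exp(-be^{-\ell}x/2)$, and likewise for $\zeta$. Applying this bound twice, the probability of no transfer from $I$ to $J$ at time $s$ is at most

$$\mathbb E\exp\Big(-\frac{k\xi\zeta}{32m^2}\Big)\le\exp\Big(-\frac{kb^2e^{-2\ell}}{128m^2}\Big)\le\exp\Big(-\frac{ke^{-6\ell}}{128}\Big).\tag{5}$$

*The reservoir.* Let $Z_t$ consist of the node sets that contain a member of $X^a_t$ for at least $b$ indices $a$ such that $X^a$ is intact on $[t,t+2W]$. Let $\mathsf G_t$ be the intersection of two events:

1. At least $3b$ of the reservoirs are intact on $[t,t+4W]$.
2. For all disjoint $I,J$ of size $b$, there is a transfer from $I$ to $J$ at some time $t+4iw$ with $1\le i\le W/(4w)-1$.

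By independence and a union bound over the set of reservoirs that are not intact, the first event fails with probability at most

$$2^k(5W)^k\exp\Big(-\sum_aM_a+3b\max_aM_a\Big)\le\tfrac12\exp\Big(-\sum_aM_a+10\ell k\Big).$$

The second event involves at least $e^{7\ell}$ independent trials. By (5), it fails with probability at most

$$4^k\exp(-ke^\ell/128)\le\tfrac12\exp\Big(-\sum_aM_a\Big).$$

Suppose that $\mathsf G_t$ occurs. Then $Z_t$ is nonempty. Take $S\in Z_t$, and let $I$ be a set of $b$ indices that witnesses this. At least $2b$ reservoirs outside $I$ are intact on $[t,t+4W]$. By the second event, all but at most $b-1$ of them receive a transfer from $I$. Each such transfer starts after $t+w$ and ends by $t+W-2w$. Hence $Z_t\to Z_{t+j}$ for $W\le j\le2W$.

Thus $Z$ is a reservoir of width $5W$ and mass $M=\sum_aM_a-10\ell k$. This mass lies between $2\ell k$ and $k^2$.

*The links.* Fix $4b$ consecutive reserved tick positions. Let $\mathsf K_s$ be the event that these ticks of $[s,s+1]$ have their keys and that, for every $a\le2b$:

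- $a$ sends and receives at time $s$;
- there is an arrow $u_a\to v$ within the first $2b$ ticks, and an arrow $v\to u_a$ within the last $2b$ ticks;
- $X^a$ is intact on $[s-W,s+3W]$.

By the Harris inequality,

$$\mathbb P(\mathsf K_s)\ge2^{-4b}\big(e^{-2\ell}(b/m)^2/2\big)^{2b}\ge e^{-14b\ell}.$$

On $\mathsf K_t$, an infection at $u_1$ at time $t$ reaches all these $2b$ reservoirs, and so it leads to $Z_{t+W}$.

Conversely, suppose that $\mathsf G_t\cap\mathsf K_{t+W}$ occurs. At least $b$ of the first $2b$ indices lie outside any witnessing set $I$. Hence every $S\in Z_t$ reaches some $X^a$ with $a\le2b$ by time $t+W-2w$. It then infects $u_1$ at time $t+W+1$.

Both links have width $5W$ and strength at least $e^{-14b\ell}/2$. With length $z=24b\ell+20\log k$, they form a two-way link that fits $Z$. Moreover, $200z\le\ell k$. Give all the sources to $Z$ and use this two-way link twice. The loop $u_1,Z,u_1$ has value $M-200z\ge\sum_a(M_a-12\ell)$. ∎

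### 6.5 The tour

Set $M_v=z_v=0$ for $v\notin R$. Let $\sigma_v$ be the sum of the $M_u$ over the subtree rooted at $v$. Call a child $u$ of $v$ *minor* if $0<\sigma_u\le\sigma_v/2$.

Working from the leaves upwards, we construct a loop at each node $v$, of total mass at most $\sigma_v$, whose value satisfies

$$\Psi_v\ge M_v-200z_v+\sum_u\Psi_u-C\Big(m_v+\sum_um_u\Big)-2000\sum_{u\text{ minor}}\log\sigma_u .\tag{6}$$

The sums run over the children of $v$. The loop at $v$ will use only:

- the auxiliary sources of the sets $H_x$ with $x$ in the subtree of $v$;
- the arrows numbered $1,2,3$ on the edges of that subtree;
- the keys of the proper descendants of $v$, and keys $1,2,6$ of $v$.

Children with empty loops are ignored.

*Small children.* Call a child $u$ *small* if $\sigma_u\le m_v^{1/10}$. Contract its loop by Lemma 6.2, obtaining a mass $M_u'$ and a length $z_u'$. Put $\ell_u=\lceil z_u'\rceil+m_u$. Then

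$$\Psi_u\le M_u'-12\ell_u+12(m_u+1).$$

Discard $u$ if $M_u'<12\ell_u$. Group the other small children by the integer $\ell=\ell_u$. There are at most $m_v^{1/10}$ groups.

Discard a group of size $k$ if $k<m_ve^{-\ell}$ or $k<\sqrt{m_v}$. Since $M_u'\le\min(e^{\ell/10},m_v^{1/10})$, the discarded groups have total mass at most

$$m_v\sum_{\ell\ge1}e^{-0.9\ell}+m_v^{7/10}\le2m_v.$$

Each remaining group satisfies the hypotheses of Lemma 6.3. Reserve disjoint tick positions for the groups, and replace each group by the resulting loop. In total, these operations lose at most $2m_v+12\sum_u(m_u+1)$ in value.

*Joining the loops.* We now have loops at distinct children $u_1,\dots,u_r$: one for each remaining group and one for each child that is not small. If $r\ge1$, join consecutive terms of $v,u_1,\dots,u_r,v$ by two-way links of lag $1$ and width $2$, as follows.

- Between $v$ and a child $u$, shield both nodes and require an arrow in the appropriate direction. A valid length is $m_v+m_u+2$.
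- Between children $u$ and $u'$, shield both. In one tick of $v$ reserved for this pair, require key $6$ and the two appropriate arrows, one in each half of the tick. The strength is at least $2^{-m_u-m_{u'}}/(32m_v^2)$. A valid length is $m_u+m_{u'}+2\log m_v+5$.

For the two links at $v$, use its keys $1$ and $2$. For the two links at a child, use its keys $3$ and $4$ and the arrows numbered $1$ and $2$. At most $2k_v\le m_v$ tick positions are reserved in all, so the sources are disjoint.

If $v\in R$, put in front the loop formed by its given reservoir, with its two-way link used twice. That loop has value $M_v-200z_v$. Now compose consecutive links that meet at a node. By Lemma 6.1(i), the result is a loop at $v$. Its value is the sum of the values of its constituents, less $100$ times the total length of the new links.

That total length is at most $C(m_v+\sum_um_u)+2r\log m_v$. The groups contribute at most $Cm_v$ to the last term. At most one child with $\sigma_u>0$ is not minor, and it contributes at most $2m_v$. Every other child in the list is minor and not small, so it satisfies $2\log m_v\le20\log\sigma_u$. This proves (6).

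*Summation.* Let $\sigma=\sum_vM_v$. If a minor node $u'$ is a proper descendant of $u$, then $\sigma_{u'}\le\sigma_u/2$. Hence the minor nodes with $2^j\le\sigma_u<2^{j+1}$ have disjoint subtrees, and there are at most $\sigma2^{-j}$ of them. Every positive $\sigma_u$ is at least $\lambda_0$. Therefore

$$2000\sum_{u\text{ minor}}\log\sigma_u\le2000\,\sigma\sum_{j:\,2^{j+1}>\lambda_0}(j+1)2^{-j}\le\frac\sigma2 .$$

Summing (6) over the tree shows that the loop at the root has value at least $\Phi$, for a suitable absolute constant $C_0$.

If $\Phi>0$, this loop is nonempty. Lemma 6.2 gives a reservoir of mass $M\ge\Phi+12z$ and width at most $e^z$, where $z\ge\lambda_0$. Let $t=\lfloor e^M/4\rfloor\ge e^z$. With probability at least $1/2$ the reservoir is intact on $[0,t]$, and then the epidemic started from $V$ is alive at time $t$. Hence $\mathbb E\tau\ge t/2\ge e^\Phi$. ∎
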